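\documentclass[conference, draftcls, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bvec}[1]{\boldsymbol{#1}}

\begin{document}
\title{A Coordinatewise Proof of the Tight Bounds Between \\ Shannon Entropy and $\ell_{\alpha}$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n$-ary probability vectors of a given Shannon entropy, the $\ell_{\alpha}$-norm, $0 < \alpha < \infty$, is largest when all masses but the greatest are equal, and smallest when all nonzero masses but the least are equal.
This paper gives a short proof of this known theorem for every $n \ge 2$, together with the cases of equality.
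After a suitable combination of $t$ and $t \ln t$ is subtracted from $t^{\alpha}$, each bound holds separately in every coordinate.
The combination is read off from a secant of an exponential function.
The tight bounds on the entropy at a given $\ell_{\alpha}$-norm, $\alpha \neq 1$, and on Gallager's $E_{0}$ function of a uniformly focusing channel with uniform input follow in a few lines.
\end{abstract}

\section{Introduction}

Many measures of uncertainty, including the R\'{e}nyi entropy \cite{renyi}, are monotone functions of an $\ell_{\alpha}$-norm.
Comparing them with the Shannon entropy \cite{shannon} therefore amounts to finding the extreme values of this norm on a level set of the entropy.
Sakai and Iwata \cite[Theorem~1]{sakai} showed that, for all $n \ge 2$ and $\alpha \in (0, \infty)$, the maximum and the minimum are attained by vectors of the respective forms
\begin{align*}
(1 - (n-1)s, s, \dots, s), \quad s \le 1/n,
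\qquad \text{and} \qquad
(c, \dots, c, r, 0, \dots, 0), \quad r < c .
\end{align*}

Several proofs are known.
Harremo\"{e}s and Tops{\o}e \cite{topsoe} treated $\alpha = 2$ by a topological method, which Harremo\"{e}s \cite{harremoes} extended to other orders using generalized Vandermonde determinants and oriented boundaries of simplices.
The result is also contained in a theorem of Berry and Sanders \cite[Theorem~1]{berry} on general pairs of entropies.
They take an extremizer, freeze all but three coordinates, and solve the three-variable problem by implicit differentiation and a case analysis of its boundary.
C\^{\i}rtoaje's equal variable theorem \cite{cirtoaje}, in which a power sum is fixed instead of the entropy, also starts from three variables.
The proof in \cite{sakai} carries a given vector to the extremal one along a succession of entropy-preserving paths and determines the sign of the derivative of the norm on each path; see \cite{sakai2} for two R\'{e}nyi orders.

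In this study, we compare the given vector with the extremal one directly.
The two vectors have the same total mass and the same entropy, so the difference of their power sums is unchanged if $t^{\alpha}$ is replaced by
\begin{align*}
\varphi(t) = t^{\alpha} - \lambda t - \mu t \ln t .
\end{align*}
Lemma~\ref{lem:shape} shows that the two turning points of $\varphi$ can be placed at will.
We place \emph{one at a coordinate of the extremal vector and the other at a coordinate of the given vector}.
The required inequality then holds term by term, which proves Theorem~\ref{th:main}.
The argument needs no compactness, optimality conditions, reduction to three variables, deformation, or induction.
Theorem~\ref{th:converse} and Section~\ref{subsect:channels} recover the converse bounds and the channel bounds of \cite{sakai}.

The ingredients have precedents.
Subtracting a secant from a convex function is the classical device associated with the cut criterion of Karlin and Novikoff \cite{karlin}.
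Closest in spirit to our proof are two direct comparisons that combine an integral representation with a count of sign changes: Brady \cite[Theorem~5.2]{brady} treats real vectors with fixed sums of integer powers, and Melbourne and Palafox-Castillo \cite[Section~3]{melbourne} compare the R\'{e}nyi entropies of monotone log-concave and geometric distributions.
Summing a scalar inequality over the coordinates is a familiar way to bound an entropy (e.g., \cite{rastegin}), and a multiple of a common entropy is subtracted, for another functional, in \cite[Appendix~C]{liu}.
The contribution of this paper is the above choice of turning points and the resulting coordinatewise proof, which to our knowledge are new; the bounds themselves are not.

\section{Preliminaries}
\label{sect:pre}

\subsection{Probability vectors and information measures}

For $n \ge 2$, let $\mathcal{P}_{n}$ be the set of vectors $\bvec{p} = (p_{1}, \dots, p_{n})$ with nonnegative entries summing to $1$, and let $\bvec{p}_{\downarrow}$ be $\bvec{p}$ sorted in decreasing order.
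Write $\bvec{d}_{n} \triangleq (1, 0, \dots, 0)$ and $\bvec{u}_{n} \triangleq (\frac{1}{n}, \dots, \frac{1}{n})$.
With $0 \ln 0 = 0$ and $\alpha \in (0, \infty)$, the Shannon entropy, the $\ell_{\alpha}$-norm and, for $\alpha \neq 1$, the R\'{e}nyi entropy are
\begin{align}
H(\bvec{p}) \triangleq - \sum_{i=1}^{n} p_{i} \ln p_{i} ,
\qquad
\| \bvec{p} \|_{\alpha} \triangleq \Big( \sum_{i=1}^{n} p_{i}^{\alpha} \Big)^{1/\alpha} ,
\qquad
H_{\alpha}(\bvec{p}) \triangleq \frac{\alpha}{1-\alpha} \ln \| \bvec{p} \|_{\alpha} .
\end{align}
We use two textbook facts.
First, $H(\bvec{p}) \ge 0$, with equality only if $\bvec{p}_{\downarrow} = \bvec{d}_{n}$.
Second, a vector with at most $m$ nonzero entries has entropy at most $\ln m$, with equality only if it is uniform on $m$ points.

\subsection{The two families $\bvec{v}_{n}(\cdot)$ and $\bvec{w}_{n}(\cdot)$}

Following \cite{sakai}, define vectors in $\mathcal{P}_{n}$ by
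\begin{align}
\bvec{v}_{n}(s) & \triangleq (1 - (n-1)s, s, \dots, s) , && s \in [0, \tfrac{1}{n}] ,
\\
\bvec{w}_{n}(c) & \triangleq (\underbrace{c, \dots, c}_{m}, 1 - mc, 0, \dots, 0) , && c \in [\tfrac{1}{n}, 1] , \quad m = \lfloor 1/c \rfloor ,
\end{align}
where the entry $1 - mc$ is omitted if $m = n$.
Since $\frac{1}{m+1} < c \le \frac{1}{m}$, we have $0 \le 1 - mc < c$.
Thus both vectors are in decreasing order.
The first family runs from $\bvec{d}_{n}$ to $\bvec{u}_{n}$, and the second from $\bvec{u}_{n}$ to $\bvec{d}_{n}$.
The following standard observation (cf.\ \cite{berry, sakai}) shows that each family takes every entropy value exactly once.

\begin{lemma}
\label{lem:mono}
The entropies $H$ and $H_{\alpha}$, $\alpha \in (0,1) \cup (1,\infty)$, are continuous and strictly increasing in $s$ along $\bvec{v}_{n}(s)$, and continuous and strictly decreasing in $c$ along $\bvec{w}_{n}(c)$.
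\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mono}]
Both families are continuous, the $i$th entry of $\bvec{w}_{n}(c)$ being $\min\{ c, \max\{ 0, 1 - (i-1)c \} \}$.
Each entropy is a continuous, strictly increasing function of $G(\bvec{p}) = \sum_{i} g(p_{i})$, where $g(t) = -t \ln t$ or $g(t) = t^{\alpha}/(1-\alpha)$.
In both cases $g'$ is strictly decreasing.
Hence the derivatives of $G$ along the two families satisfy
\begin{align*}
(n-1) \big( g'(s) - g'(1 - (n-1)s) \big) > 0
\qquad \text{and} \qquad
m \big( g'(c) - g'(1 - mc) \big) < 0
\end{align*}
for $0 < s < \frac{1}{n}$ and for $\frac{1}{m+1} < c < \frac{1}{m}$, $1 \le m < n$, respectively.
\end{IEEEproof}

\section{Results}
\label{sect:results}

Section~\ref{subsect:bounds} proves the bounds for probability vectors, and Section~\ref{subsect:channels} transfers them to channels.

\subsection{Bounds between Shannon entropy and $\ell_{\alpha}$-norm}
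\label{subsect:bounds}

We begin with a function of one variable that rises, falls, and rises again.

\begin{lemma}
\label{lem:shape}
Let $\alpha \in (0,1) \cup (1,\infty)$ and $0 < a < b$.
There are $\lambda, \mu \in \mathbb{R}$ such that $\varphi(t) = t^{\alpha} - \lambda t - \mu t \ln t$ satisfies
\begin{align}
\varphi(t) & \le \varphi(a) && \text{for } 0 \le t \le b ,
\label{eq:peak} \\
\varphi(t) & \ge \varphi(b) && \text{for } t \ge a ,
\label{eq:valley} \\
\varphi(t) & \ge \varphi(0) && \text{for } 0 \le t \le a ,
\label{eq:origin}
\end{align}
with equality only at $t = a$, $t = b$, and $t = 0$, respectively.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:shape}]
The function $\varphi$ is continuous on $[0, \infty)$ and, with $x = \ln t$,
\begin{align*}
\varphi'(t) = \alpha e^{(\alpha - 1)x} - (\lambda + \mu + \mu x) .
\end{align*}
Choose $\lambda$ and $\mu$ so that the line $\lambda + \mu + \mu x$ meets the strictly convex function $\alpha e^{(\alpha-1)x}$ at $x = \ln a$ and $x = \ln b$.
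A strictly convex function lies strictly below a secant between the two intersection points, and strictly above it outside them.
So $\varphi$ is strictly increasing on $[0, a]$, strictly decreasing on $[a, b]$, and strictly increasing on $[b, \infty)$.
\end{IEEEproof}

We now prove the main theorem of \cite{sakai}, with the cases of equality added.

\begin{theorem}
\label{th:main}
Let $n \ge 2$ and $\bvec{p} \in \mathcal{P}_{n}$.
Let $\bvec{v} = \bvec{v}_{n}(s)$ and $\bvec{w} = \bvec{w}_{n}(c)$ be the members of the two families with $H(\bvec{v}) = H(\bvec{w}) = H(\bvec{p})$.
Then
\begin{align}
\| \bvec{w} \|_{\alpha} \le \| \bvec{p} \|_{\alpha} \le \| \bvec{v} \|_{\alpha}
\label{eq:main}
\end{align}
for every $\alpha \in (0, \infty)$.
If $\alpha \neq 1$, equality holds on the left exactly when $\bvec{p}_{\downarrow} = \bvec{w}$, and on the right exactly when $\bvec{p}_{\downarrow} = \bvec{v}$.
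\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Sort $\bvec{p}$ so that $p_{1} \ge \dots \ge p_{n}$.
If $\alpha = 1$, all three norms equal $1$, and if $H(\bvec{p}) \in \{ 0, \ln n \}$, all three vectors coincide.
Exclude these cases, so that $0 < s < \frac{1}{n}$ and $m = \lfloor 1/c \rfloor < n$.
For any $\varphi$ as in Lemma~\ref{lem:shape} and any $\bvec{q} \in \mathcal{P}_{n}$,
\begin{align}
\sum_{i=1}^{n} \varphi(q_{i}) = \| \bvec{q} \|_{\alpha}^{\alpha} - \lambda + \mu H(\bvec{q}) .
\label{eq:sum}
\end{align}
To compare the norms of two vectors of equal entropy, it thus suffices to compare their sums \eqref{eq:sum}.

\emph{Upper bound.}
Apply Lemma~\ref{lem:shape} with $a = s$ and $b = p_{1}$, noting that $0 < s < \frac{1}{n} \le p_{1}$.
Then
\begin{align*}
\varphi(p_{1}) & = \varphi(b) \le \varphi(v_{1}) && \text{by \eqref{eq:valley}, since } v_{1} \ge a ,
\\
\varphi(p_{i}) & \le \varphi(a) = \varphi(v_{i}) \quad (i \ge 2) && \text{by \eqref{eq:peak}, since } p_{i} \le b .
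\end{align*}
Summing gives $\| \bvec{p} \|_{\alpha} \le \| \bvec{v} \|_{\alpha}$.

\emph{Lower bound.}
If $p_{m+1} = 0$, then $c \le \frac{1}{m}$ and Lemma~\ref{lem:mono} give
\begin{align}
H(\bvec{p}) \le \ln m = H(\bvec{w}_{n}(\tfrac{1}{m})) \le H(\bvec{w}) .
\label{eq:degenerate}
\end{align}
The two ends are equal, so $\bvec{p} = \bvec{w}_{n}(\frac{1}{m}) = \bvec{w}$.
Otherwise, apply Lemma~\ref{lem:shape} with $a = p_{m+1}$ and $b = c$, noting that $0 < p_{m+1} \le \frac{1}{m+1} < c$.
Then
\begin{align*}
\varphi(w_{i}) & = \varphi(b) \le \varphi(p_{i}) \quad (i \le m) && \text{by \eqref{eq:valley}, since } p_{i} \ge a ,
\\
\varphi(w_{m+1}) & \le \varphi(a) = \varphi(p_{m+1}) && \text{by \eqref{eq:peak}, since } w_{m+1} \le b ,
\\
\varphi(w_{i}) & = \varphi(0) \le \varphi(p_{i}) \quad (i \ge m+2) && \text{by \eqref{eq:origin}, since } p_{i} \le a .
\end{align*}
Summing gives $\| \bvec{w} \|_{\alpha} \le \| \bvec{p} \|_{\alpha}$.

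By Lemma~\ref{lem:shape}, each of the five comparisons is strict unless the two coordinates compared are equal.
This gives the cases of equality.
\end{IEEEproof}

The bounds \eqref{eq:main} are tight because $\bvec{v}$ and $\bvec{w}$ themselves have entropy $H(\bvec{p})$.
Letting $\alpha \to \infty$ shows that \eqref{eq:main} also holds for the $\ell_{\infty}$-norm.
We next exchange the roles of the entropy and the norm, which gives \cite[Theorem~2]{sakai}.

\begin{theorem}
\label{th:converse}
Let $n \ge 2$, $\bvec{p} \in \mathcal{P}_{n}$, and $\alpha \in (0,1) \cup (1,\infty)$.
There are unique members $\bvec{v}'$ of $\bvec{v}_{n}(\cdot)$ and $\bvec{w}'$ of $\bvec{w}_{n}(\cdot)$ with $\| \bvec{v}' \|_{\alpha} = \| \bvec{w}' \|_{\alpha} = \| \bvec{p} \|_{\alpha}$, and
\begin{align}
H(\bvec{v}') & \le H(\bvec{p}) \le H(\bvec{w}') && \text{if } \alpha < 1 ,
\\
H(\bvec{w}') & \le H(\bvec{p}) \le H(\bvec{v}') && \text{if } \alpha > 1 .
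\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:converse}]
Fixing the norm is the same as fixing $H_{\alpha} \in [0, \ln n]$, so Lemma~\ref{lem:mono} gives existence and uniqueness.
Let $\bvec{v}$ and $\bvec{w}$ be as in Theorem~\ref{th:main}.
If $\alpha < 1$, then \eqref{eq:main} says that $H_{\alpha}(\bvec{v}') \le H_{\alpha}(\bvec{v})$ and $H_{\alpha}(\bvec{w}) \le H_{\alpha}(\bvec{w}')$.
By Lemma~\ref{lem:mono}, $H$ and $H_{\alpha}$ order each family in the same way.
Hence $H(\bvec{v}') \le H(\bvec{v}) = H(\bvec{p}) = H(\bvec{w}) \le H(\bvec{w}')$.
If $\alpha > 1$, then $H_{\alpha}$ is a decreasing function of the norm, and these inequalities are reversed.
\end{IEEEproof}

The bounds pass to every monotone function of the norm, as in \cite[Corollary~1]{sakai}.

\begin{corollary}
\label{cor:monotone}
In the setting of Theorem~\ref{th:main}, $\psi(\| \bvec{w} \|_{\alpha}) \le \psi(\| \bvec{p} \|_{\alpha}) \le \psi(\| \bvec{v} \|_{\alpha})$ for increasing $\psi$, and the reverse holds for decreasing $\psi$.
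In particular, $H_{\alpha}(\bvec{w}) \le H_{\alpha}(\bvec{p}) \le H_{\alpha}(\bvec{v})$ for $\alpha < 1$, and the reverse holds for $\alpha > 1$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:monotone}]
Apply $\psi$ to \eqref{eq:main}.
For the R\'{e}nyi entropy, take $\psi(x) = \frac{\alpha}{1-\alpha} \ln x$.
\end{IEEEproof}

\begin{remark}
The coefficients $\lambda$ and $\mu$ depend on $\bvec{p}$, and they are in general not the Lagrange multipliers at the extremal vector.
The multipliers at $\bvec{v}$ correspond to $a = s$ and $b = v_{1}$.
With that choice, \eqref{eq:valley} gives $\varphi(p_{1}) \ge \varphi(v_{1})$, which points the wrong way.
Moving $b$ from $v_{1}$ to $p_{1}$ reverses this one comparison, while $p_{2}, \dots, p_{n}$ remain in the range of \eqref{eq:peak}.
\end{remark}

\begin{remark}
The same proof applies to general pairs of entropies of the kind studied by Berry and Sanders \cite{berry}.
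Let $f$ and $g$ be continuous on $[0,1]$ and differentiable on $(0,1)$, with $g$ strictly concave and $f' = F \circ g'$ for a strictly convex $F$.
If $G(\bvec{q}) = \sum_{i} g(q_{i})$ takes the same value at $\bvec{p}$, $\bvec{v} = \bvec{v}_{n}(s)$, and $\bvec{w} = \bvec{w}_{n}(c)$, then
\begin{align*}
\sum_{i=1}^{n} f(w_{i}) \le \sum_{i=1}^{n} f(p_{i}) \le \sum_{i=1}^{n} f(v_{i}) .
\end{align*}
Indeed, for $0 < a < b < 1$, let $\lambda + \mu x$ be the secant of $F$ at $g'(a)$ and $g'(b)$.
Since $g'$ is strictly monotone, $\varphi(t) = f(t) - \lambda t - \mu g(t)$ satisfies \eqref{eq:peak}--\eqref{eq:origin} on $[0,1]$.
By strict concavity, $\bvec{d}_{n}$ and $\bvec{u}_{n}$ are the only sorted minimizer and maximizer of $G$; once these are excluded, $0 < s < \frac{1}{n} < c < 1$ and $p_{1} < 1$.
The chain \eqref{eq:degenerate} becomes $G(\bvec{p}) \le G(\bvec{w}_{n}(\frac{1}{m})) \le G(\bvec{w})$, with the same cases of equality, by Jensen's inequality and the proof of Lemma~\ref{lem:mono}.
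The five comparisons are unchanged.
\end{remark}

\subsection{Application to uniformly focusing channels}
\label{subsect:channels}

Consider a channel $W(y \mid x)$ with $n \ge 2$ inputs and a finite output alphabet $\mathcal{Y}$.
Under the uniform input distribution, let $I$ be its mutual information, and let
\begin{align}
E_{0}(\rho) \triangleq - \ln \sum_{y \in \mathcal{Y}} \Big( \frac{1}{n} \sum_{x=1}^{n} W(y \mid x)^{\frac{1}{1+\rho}} \Big)^{1+\rho} , \qquad \rho > -1 ,
\end{align}
be Gallager's function \cite{gallager}.

\begin{definition}
The channel is \emph{uniformly focusing} if the vectors $(W(y \mid x))_{x=1}^{n}$, $y \in \mathcal{Y}$, are permutations of one another.
\end{definition}

For such channels, Theorem~\ref{th:main} yields the following form of \cite[Theorem~3]{sakai}.

\begin{theorem}
\label{th:channel}
For a uniformly focusing channel with uniform input, let $\bvec{v}$ and $\bvec{w}$ be the members of $\bvec{v}_{n}(\cdot)$ and $\bvec{w}_{n}(\cdot)$ with entropy $\ln n - I$.
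Then, for $\rho > -1$ and $\alpha = \frac{1}{1+\rho}$,
\begin{align}
\rho \ln n - \ln \| \bvec{v} \|_{\alpha} \le E_{0}(\rho) \le \rho \ln n - \ln \| \bvec{w} \|_{\alpha} .
\end{align}
Each bound is attained by a uniformly focusing channel with the same $n$ and $I$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:channel}]
The vectors $(W(y \mid x))_{x=1}^{n}$ have a common sum, which must be $n / |\mathcal{Y}|$.
They are therefore permutations of $\frac{n}{|\mathcal{Y}|} \bvec{p}$ for a single $\bvec{p} \in \mathcal{P}_{n}$, and every posterior distribution of the input is a permutation of $\bvec{p}$.
Hence $I = \ln n - H(\bvec{p})$ and
\begin{align*}
E_{0}(\rho) = - \ln \Big( |\mathcal{Y}| \cdot n^{-1-\rho} \cdot \frac{n}{|\mathcal{Y}|} \| \bvec{p} \|_{\alpha} \Big) = \rho \ln n - \ln \| \bvec{p} \|_{\alpha} .
\end{align*}
Now apply Theorem~\ref{th:main}.
The $n \times n$ circulant channels with first row $\bvec{v}$ and $\bvec{w}$ attain the two bounds.
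\end{IEEEproof}

\section{Conclusion}
\label{sect:conclusion}

We gave a self-contained proof of the tight bounds on the $\ell_{\alpha}$-norm of an $n$-ary probability vector of given Shannon entropy, for all $n \ge 2$ and $\alpha \in (0, \infty)$.
Both bounds and their cases of equality come from one scalar lemma, used with the turning points $(s, p_{1})$ for the maximum and $(p_{m+1}, c)$ for the minimum.

\end{document}
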